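# Maximum likelihood carries the Gaussian kernel beyond the radius of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process with a Taylor kernel, conditioned on $n$ derivatives at one point, returns the Taylor polynomial and so diverges beyond the radius of convergence $r$. We ask what the Gaussian kernel does with the same data when its amplitude and lengthscale are fitted by maximum likelihood. For every analytic function that is regular at $\pm r$, the posterior mean converges geometrically on an interval strictly longer than $[-r,r]$. For functions with isolated singularities we find this interval, the exponential rates of the error and the variance, and the constant in the $n^{-1/2}$ decay of the fitted lengthscale. The interval grows by a factor of at most $1.895\ldots$, which Runge's function attains. There is a phase transition when the limiting singularity makes an angle of about $17.24^\circ$ with the real axis. Above this angle, maximum likelihood reaches as far as any sequence of lengthscales can. Below it, the fitted amplitude grows exponentially.

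## 1 Introduction

Let $f(x)=\sum_{p\ge0}a_px^p$ be a real power series with radius of convergence $0<r<\infty$. Its Taylor polynomials diverge whenever $|x|>r$, even if nothing happens to $f$ on the real line. The standard example is Runge's function $1/(1+x^2)$, for which $r=1$.

Karvonen, Cockayne, Tronarp and Särkkä (2021) showed that the Taylor polynomial is the posterior mean of a Gaussian process with a Taylor kernel, given the data $f(0),f'(0),\ldots,f^{(n)}(0)$. This mean does not depend on the kernel parameters, so estimating them cannot move the barrier at $r$. For comparison, they also computed the posterior for the Gaussian kernel
$$K(x,y)=\sigma^2\exp\big(-\lambda(x-y)^2/2\big),\tag{1.1}$$
whose lengthscale is $\lambda^{-1/2}$. (Our $\lambda$ is the $\lambda^2$ of their univariate formulae.) For fixed $\lambda$, this posterior mean also diverges for $|x|>r$. But it does depend on $\lambda$, which suggests a question:

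*If $\sigma$ and $\lambda$ are fitted by maximum likelihood, where does the posterior mean converge?*

For Runge's function we shall see that the mean converges to $f$ for $|x|<1.895\ldots$ and to zero for $|x|>1.895\ldots$, while the variance tends to zero everywhere.

### 1.1 Related Literature

Xu and Stein (2017) initiated the study of maximum likelihood for (1.1) with a deterministic function. They proved results on $\sigma$ for monomials and examined the lengthscale numerically. The closest work is by Pramanick and Karvonen (2026). For point evaluations and fixed $\sigma$, they bound the estimated lengthscale from below when $f$ lies in the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel, which forces $f$ to be entire. We use derivative data, estimate both parameters, and obtain exact asymptotics for functions that lie in none of these spaces.

Qaqish, Banerjee and Li (2026) give sharp asymptotics when noisy data are drawn from the model itself. Karvonen and Oates (2026) argue that the variance of the Gaussian kernel is too small away from the data, even with a hand-picked lengthscale of order $n^{-1/2}$. Our results identify cases in which the fitted variance vanishes far from the data and cases in which it explodes.

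For *prescribed* $\lambda$ proportional to $n$, the approximation mechanism is known. Pritsker and Varga (1997) studied approximation by weighted polynomials $e^{-nz}p_n(z)$ inside the Szegő curve, and Lemma 2.4 is an estimate of that type. Platte and Driscoll (2005) applied potential theory to Gaussian interpolation. The proof of Theorem 3.3 adapts Ostrowski's overconvergence argument. Lemma 2.5 is a weighted version of the classical principle that an isolated singularity rules out long gaps in a power series; see Bourion (1937) for these ideas. Our contribution is to determine what the likelihood selects and what this choice does to the posterior.

### 1.2 Contributions

Theorem 3.3 proves convergence beyond $r$ with no assumption on the non-real singularities. For functions with isolated singularities, Theorem 3.4 gives the limits of the estimates and the rates of the posterior, and Theorem 3.5 describes the phase transition. For poles above the critical angle, Theorem 4.1 locates the estimate of $\lambda$ to within $O(1)$ and finds the exact order of overconfidence.

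Dedicated methods of analytic continuation, such as Padé approximation, can reach further. The point here is that an unmodified and widely used statistical procedure continues functions on its own.

### 1.3 Notation

We write $\|g\|_Q=\sup_Q|g|$, and $I$ always denotes a compact real interval of positive length. The *star* $A$ of $f$ is the set of $z\in\mathbb C$ such that $f$ continues analytically along $[0,z]$. It is open and star-shaped, and we regard $f$ as holomorphic on $A$. We put $\Sigma=\mathbb C\setminus A$. The angle between $\zeta\ne0$ and the real axis is $\theta(\zeta)\in[0,\pi/2]$. Two constants recur:
$$\kappa=1.8950\ldots,\ \text{ defined by }\ \kappa^{-2}e^{1+\kappa^{-2}}=1,\qquad\theta_0=\tfrac12\arccos(\sqrt e/2)\approx17.24^\circ .$$
All lemmas about sequences apply equally to subsequences.

## 2 The Gaussian Kernel with Derivative Data

### 2.1 Posterior and Likelihood

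Define $b_p(\lambda)$ and $S_n(\lambda)$ by
$$e^{\lambda z^2/2}f(z)=\sum_{p\ge0}b_p(\lambda)z^p,\qquad S_n(\lambda)=\sum_{p=0}^n\frac{p!}{\lambda^p}\,b_p(\lambda)^2 .$$
If $a_k$ is the first non-zero coefficient of $f$, then $b_k=a_k$. We assume $n>2k$ throughout, so that
$$S_n(\lambda)\ge k!\,a_k^2\,\lambda^{-k}.\tag{2.1}$$

**Lemma 2.1.** *Under the zero-mean prior with kernel (1.1), the posterior mean and variance given $f(0),\ldots,f^{(n)}(0)$ are*
$$s_{n,\lambda}(x)=e^{-\lambda x^2/2}\sum_{p=0}^nb_p(\lambda)x^p,\qquad P_n(x)=\sigma^2e^{-\lambda x^2}\sum_{p>n}\frac{(\lambda x^2)^p}{p!}.\tag{2.2}$$
*The likelihood is maximised by minimising $M_n(\lambda)=\lambda^{n/2}S_n(\lambda)$ and setting $\sigma^2=S_n(\lambda)/(n+1)$.*

*Proof.* The standard factorisation $K(x,y)=\sigma^2e^{-\lambda x^2/2}e^{\lambda xy}e^{-\lambda y^2/2}$ shows that, under the prior, the $b_p$ are independent $\mathrm N(0,\sigma^2\lambda^p/p!)$ variables. The data are related to $(b_0,\ldots,b_n)$ by an invertible triangular matrix whose diagonal does not depend on the parameters. This gives (2.2). Up to a constant, twice the negative log-likelihood is
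$$\sigma^{-2}S_n(\lambda)+(n+1)\log\sigma^2+\tfrac12n(n+1)\log\lambda .$$
Minimising over $\sigma$ leaves $(n+1)\log M_n(\lambda)$ plus a constant. ∎

We allow the flat limit $\lambda=0$. There $s_{n,0}$ is the Taylor polynomial and $M_n(0)=\lim_{\lambda\to0}M_n(\lambda)\in[0,\infty]$. By (2.1), $M_n$ attains its minimum on $[0,\infty)$. Let $\hat\lambda_n$ be any minimiser and put $\hat s_n=s_{n,\hat\lambda_n}$. When $\hat\lambda_n>0$, the fitted amplitude and variance are denoted by $\hat\sigma_n$ and $\hat P_n$.

### 2.2 Lenses

When $\lambda\approx cn$, the role of $z^n$ is played by the $n$th power of
$$w_c(z)=ze^{-cz^2/2}.$$
For $c\ge0$ and finite $0<t\le c^{-1/2}$, define the *lens*
$$L(c,t)=\{z:\ |z|<c^{-1/2},\ |w_c(z)|<w_c(t)\}.$$

In the disc $|z|<c^{-1/2}$ we have $\operatorname{Re}(zw_c'/w_c)=1-c\operatorname{Re}z^2>0$. Hence $w_c'\ne0$ there, and $|w_c|$ increases strictly along rays. Also $|w_c(z)|\ge w_c(|z|)$, strictly so if $c>0$ and $z$ is not real.

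It follows that $L(c,t)$ is a star-shaped Jordan domain that lies in the disc $|z|<t$ and contains $(-t,t)$. If $c>0$, its closure meets the circle $|z|=t$ only at $\pm t$. Its boundary is smooth if $t<c^{-1/2}$.

The equivalent description
$$L(c,t)=\{z:\ |z|<t,\ |z|<te^{-c(t^2-\operatorname{Re}z^2)/2}\}$$
shows that the lens shrinks as $c$ grows. It starts from a disc at $c=0$ and ends at the *Szegő lens*
$$G_t=L(t^{-2},t)=tG_1,\qquad G_1=\{z:\ |z|<1,\ |z^2e^{1-z^2}|<1\}.$$

The largest lenses on which $f$ is holomorphic are described by
$$\rho(c)=\sup\{t\le c^{-1/2}:L(c,t)\subset A\},\qquad m(c)=w_c(\rho(c)),$$
$$\tau=\sup\{t:G_t\subset A\},\qquad c_*=\tau^{-2}.$$
We abbreviate $L_c=L(c,\rho(c))$.

**Lemma 2.2.**

(a) *We have $r\le\tau\le\kappa r$, and $\tau>r$ if and only if both $r$ and $-r$ lie in $A$.*

(b) *We have $\rho(0)=r$ and $\rho(c)=c^{-1/2}$ for $c\ge c_*$. The function $\rho$ is non-decreasing on $[0,c_*]$. If $\pm r\in A$, then $\rho(c)>r$ for $0<c\le c_*$.*

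(c) *For $0\le c\le c_*$, we have $m(c)=\min\{|w_c(\zeta)|:\zeta\in\Sigma,\ |\zeta|\le\tau\}$. The minimisers are the points of $\Sigma\cap\partial L_c$.*

(d) *The function $c^{1/4}m(c)$ has a unique maximiser $\gamma$ on $(0,\infty)$, and $\gamma\le c_*$. Equality holds if and only if $\theta(\zeta)\ge\theta_0$ for some $\zeta\in\Sigma\cap\partial G_\tau$.*

*Proof.* (a) The lens $G_1$ lies between the discs of radii $1/\kappa$ and $1$, which gives the bounds. If $\pm r\in A$, then $\overline{G_r}$ is a compact subset of $A$, so $\tau>r$. The converse follows from $(-\tau,\tau)\subset A$.

(b) The two formulae follow from the definitions. Since $G_{\rho(c)}\subset L_c\subset A$, we have $\rho(c)\le\tau$. For $c\le c'\le c_*$ the lens $L(c',\rho(c))$ is therefore defined, and it lies in $L_c$. This proves monotonicity. If $\pm r\in A$ and $0<c\le c_*$, then $r<c^{-1/2}$ and $\overline{L(c,r)}\subset A$, so $\rho(c)>r$.

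(c) The boundary $\partial L_c$ meets $\Sigma$, since otherwise we could increase $\rho(c)$ (if $c<c_*$) or $\tau$ (if $c=c_*$). Every other $\zeta\in\Sigma$ with $|\zeta|\le\tau\le c^{-1/2}$ lies outside $\overline{L_c}$, and so satisfies $|w_c(\zeta)|>m(c)$.

(d) For $c\ge c_*$ the function equals $e^{-1/2}c^{-1/4}$, which decreases. On $(0,c_*]$, part (c) shows that its logarithm is
$$\tfrac14\log c+\min_{\zeta\in\Sigma,\,|\zeta|\le\tau}\big(\log|\zeta|-\tfrac c2\operatorname{Re}\zeta^2\big).$$
This is continuous, strictly concave, and tends to $-\infty$ as $c\to0$. So there is a unique maximiser, and it equals $c_*$ exactly when the left derivative at $c_*$ is non-negative. That derivative is
$$\tfrac14\tau^2-\tfrac12\min\{\operatorname{Re}\zeta^2:\zeta\in\Sigma\cap\partial G_\tau\}.$$
For $\zeta\in\partial G_\tau$ put $y=\operatorname{Re}\zeta^2/\tau^2\le1$. Then $|\zeta|^2=\tau^2e^{y-1}$, so $\cos2\theta(\zeta)=ye^{1-y}$, which increases strictly with $y$. Hence $y\le1/2$ if and only if $\theta(\zeta)\ge\theta_0$, and likewise with strict inequalities. ∎

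### 2.3 Error Bounds

Our upper bounds hold for every $f$. The lower bounds need the following condition.

**Assumption 2.3 (isolated singularities).** There is a set $E\subset\mathbb C$ without finite accumulation points such that $f$ continues analytically along every path that starts at $0$ and thereafter avoids $E$.

This covers meromorphic functions, algebraic functions, and solutions of linear differential equations with polynomial coefficients. It places no restriction on growth near the singularities.

**Lemma 2.4.** *Let $\lambda_n\ge0$ satisfy $\lambda_n/n\to c\in[0,\infty)$, and put $s_n=s_{n,\lambda_n}$. For compact sets $Q\subset L_c$ and $Q'\subset\mathbb C\setminus L_c$,*
$$\limsup_n\|f-s_n\|_Q^{1/n}\le\frac{\|w_c\|_Q}{m(c)},\qquad\limsup_n\|s_n\|_{Q'}^{1/n}\le\frac{\|w_c\|_{Q'}}{m(c)}.$$

*Proof.* Let $\Gamma=\partial L(c,t)$ with $t<\rho(c)$. The residue theorem gives
$$\frac1{2\pi i}\oint_\Gamma e^{\lambda_n(v^2-z^2)/2}\Big(\frac zv\Big)^{n+1}\frac{f(v)}{v-z}\,dv=\begin{cases}f(z)-s_n(z),&z\text{ inside }\Gamma,\\-s_n(z),&z\text{ outside }\Gamma.\end{cases}\tag{2.3}$$
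For $z$ in a compact set disjoint from $\Gamma$, the integrand is at most $e^{o(n)}(|w_c(z)|/w_c(t))^n$ in modulus. Let $t\to\rho(c)$. ∎

We need a standard fact from potential theory (Ransford, 1995, Thm. 3.4.3). Let $g_n$ be holomorphic on a domain, with $|g_n|^{1/n}$ locally uniformly bounded. Write $u[g_n]$ for the upper semicontinuous regularisation of $\limsup_n n^{-1}\log|g_n|$. Then:

- $u[g_n]$ is subharmonic or identically $-\infty$;
- it equals the upper limit outside a polar set;
- $g_n\to0$ geometrically on every compact set on which $u[g_n]<0$.

In our applications, local boundedness follows from Lemma 2.4 and the maximum principle.

**Lemma 2.5.** *In the setting of Lemma 2.4, let Assumption 2.3 hold. Suppose that some $\zeta\in\Sigma\cap\partial L_c$ satisfies $|\zeta|<c^{-1/2}$, as is always the case if $c<c_*$. Then*
$$\|f-s_n\|_I^{1/n}\to\frac{\|w_c\|_I}{m(c)}\quad\text{if }I\subset L_c,\qquad\|s_n\|_I^{1/n}\to\frac{\|w_c\|_I}{m(c)}\quad\text{if }I\cap\overline{L_c}=\emptyset .$$

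*Proof.* We show that any gain over Lemma 2.4 would make $\zeta$ a regular point. Let $h=\log(|w_c|/m(c))$, which is harmonic on $\mathbb C\setminus\{0\}$.

Suppose that one of the claims fails, and pass to a subsequence along which the limit is too small. The corresponding upper limit of $n^{-1}\log|f-s_n|$ or $n^{-1}\log|s_n|$ is then less than $h$ on a subinterval of $I$. An interval is not polar. Lemma 2.4 and the strong maximum principle therefore give
$$u[f-s_n]<h\ \text{ on }L_c\setminus\{0\}\qquad\text{or}\qquad u[s_n]<h\ \text{ on }\mathbb C\setminus\overline{L_c}.\tag{2.4}$$

Near $\zeta$ use the conformal coordinate $\xi=\log(w_c(z)/w_c(\zeta))=\varrho e^{i\varphi}$. In this coordinate $h=\operatorname{Re}\xi$, and $L_c$ is given by $\operatorname{Re}\xi<0$. Consider the sector
$$X=\{0<\varrho<\varrho_0,\ -\pi/2<\varphi<5\pi/2\}$$
on the Riemann surface of $\log\xi$. By Assumption 2.3, if $\varrho_0$ is small, then $f$ continues from the middle third $\pi/2<\varphi<3\pi/2$ to a holomorphic function $F$ on $X$. Put $u=u[F-s_n]$.

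Lemma 2.4 gives $u\le h$ on $X$. This is immediate on the middle third. On the rest of $X$ it follows from $h\ge0$ and $|F-s_n|\le|F|+|s_n|$. Either alternative in (2.4) makes the inequality strict somewhere, so $u-h<0$ throughout $X$.

The map $\omega=\varrho^{1/3}e^{i(\varphi+\pi/2)/3}$ takes $X$ onto a half-disc. A negative subharmonic function on a half-disc is at most $-\delta\operatorname{Im}\omega$ near the origin, for some $\delta>0$. This is Hopf's lemma, obtained by comparison with the harmonic measure of an interior disc. For $0\le\varphi\le2\pi$ we have $\operatorname{Im}\omega\ge\varrho^{1/3}/2$. Hence, for a sufficiently small fixed $\varrho$,
$$u\le\varrho-\tfrac12\delta\varrho^{1/3}<0\qquad(0\le\varphi\le2\pi).$$

The entire functions $s_n$ therefore converge uniformly on the whole circle $|\xi|=\varrho$, and so inside it. By Lemma 2.4 their limit agrees with $f$ where $\operatorname{Re}\xi<0$. Since $[0,\zeta)\subset L_c$, this continues $f$ along $[0,\zeta]$, which contradicts $\zeta\in\Sigma$. ∎

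## 3 Parameter Estimation

### 3.1 The Data-Fit Term

We use two inequalities. First, let $p\ge1$, let $\Gamma$ be a contour, and put $\alpha=\sqrt{p/\lambda}$. The substitution $z=\alpha v$ and Stirling's formula give
$$\sqrt{\frac{p!}{\lambda^p}}\,\bigg|\oint_{\alpha\Gamma}\frac{e^{\lambda z^2/2}g(z)}{z^{p+1}}\,dz\bigg|\le Cp^{1/4}\|g\|_{\alpha\Gamma}\oint_\Gamma|\sqrt e\,w_1(v)|^{-p}\frac{|dv|}{|v|}.\tag{3.1}$$
Second, let $\lambda=cn$ and let $x$ be real with $cx^2\ge1$. The Cauchy–Schwarz inequality and $n!\ge(n/e)^n$ give
$$s_{n,\lambda}(x)^2\le S_n(\lambda)\,e^{-\lambda x^2}\sum_{p\le n}\frac{(\lambda x^2)^p}{p!}\le(n+1)S_n(\lambda)\big(ec\,w_c(x)^2\big)^n.\tag{3.2}$$

Define
$$\Psi(c)=\frac1{ec\,m(c)^2}\quad(0<c<\infty),\qquad\Psi(\infty)=1 .$$
By Lemma 2.2(b), $\Psi(c)=1$ for $c\ge c_*$ and $\Psi(c)>1$ for $c<c_*$.

**Lemma 3.1.** *If $\lambda_n/n\to c\in(0,\infty]$, then $\limsup_nS_n(\lambda_n)^{1/n}\le\Psi(c)$. If also $c<\infty$ and Assumption 2.3 holds, then $S_n(\lambda_n)^{1/n}\to\Psi(c)$.*

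*Proof.* Fix $0<t<\sqrt c\,\rho(c)$, reading the upper bound as $1$ if $c=\infty$. For finite $c$ we have $c^{-1/2}L(1,t)=L(c,t/\sqrt c)$. So, for large $n$, all the sets $\sqrt{p/\lambda_n}\,\overline{L(1,t)}$ with $1\le p\le n$ lie in one compact subset of $A$. This also holds if $c=\infty$, since they then shrink to the origin. Cauchy's formula and (3.1) with $\Gamma=\partial L(1,t)$ give
$$S_n(\lambda_n)\le Cn^{3/2}\big(e\,w_1(t)^2\big)^{-n}.$$
Letting $t\to\sqrt c\,\rho(c)$ proves the upper bound.

For $c_*\le c<\infty$, the lower bound follows from (2.1). For $c<c_*$, apply Lemma 2.5 on some $I\subset(c^{-1/2},\infty)$ and take $n$th roots in (3.2). ∎

### 3.2 Convergence Beyond the Radius

The main difficulty is that $\hat\lambda_n/n$ may be small along a subsequence, in which case the lens is almost the Taylor disc. The next lemma shows that the likelihood makes this choice only when the last third of the coefficients $b_p$ is negligible.

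**Lemma 3.2.** *Let $\hat c_n=\hat\lambda_n/n$. Then $\limsup_n\hat c_n\le c_*$. If $\hat c_n\to c<(4e)^{-6}r^{-2}$ along a subsequence, then along it*
$$|\hat s_n(z)|^{1/n}\le e^{3cr^2+o(1)}(|z|/r)^{2/3}\qquad\text{uniformly for }r\le|z|\le2r .$$

*Proof.* By Lemma 3.1,
$$M_n(\hat\lambda_n)\le M_n(c_*n)\le(c_*n)^{n/2}e^{o(n)}.$$
Together with (2.1), this gives the first claim.

For $2n/3\le p\le n$ we have $b_p(\lambda)^2\le M_n(\lambda)\lambda^{p-n/2}/p!$. By continuity this remains true at $\lambda=0$ if $M_n(0)<\infty$. Since $n^p/p!\le e^n$ and $c_*r^2\le1$, it follows that, for $|z|\le2r$ and large $n$,
$$|b_p(\hat\lambda_n)z^p|^2\le e^{o(n)}(4e)^n(\hat c_nr^2)^{n/6}\le1 .$$

For $p<2n/3$ and $|z|\ge r$, Cauchy's estimate on a circle of radius $t<r$ gives
$$|b_p(\hat\lambda_n)z^p|\le C_t\,e^{\hat\lambda_nr^2/2}(|z|/t)^{2n/3}.$$
Sum over $p$, use $|e^{-\hat\lambda_nz^2/2}|\le e^{2\hat\lambda_nr^2}$, and let $t\to r$. ∎

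**Theorem 3.3.** *Let $f$ be any real power series with radius of convergence $0<r<\infty$. Then*
$$\limsup_{n\to\infty}\|f-\hat s_n\|_{[-t,t]}^{1/n}<1\tag{3.3}$$
*for every $t<r$. If $f$ is regular at both $r$ and $-r$, then (3.3) holds for some $t>r$ that depends only on the star $A$.*

*Proof.* By Lemma 3.2 it suffices to prove (3.3) along subsequences with $\hat c_n\to c\in[0,c_*]$, provided that $t$ does not depend on the subsequence. Lemma 2.4 does this for every $t<\rho(c)$. Since $\rho(c)\ge r$, the first claim follows.

Now let $\pm r\in A$. Choose a closed disc $D\subset A$ with centre $r$ and radius less than $r/2$. Put $\ell(z)=\log(|z|/r)$ and $g=\min\{\ell,\frac23\ell\}$. Let $H$ be the harmonic function in $D$ with boundary values $g$. We have $g\le\ell$, with strict inequality on an arc of $\partial D$. Hence $H(r)<\ell(r)=0$, and there are $\delta,\eta>0$ such that $H\le-\delta$ on $[r-\eta,r+\eta]$.

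Make the same construction at $-r$, with common $\delta$ and $\eta$. Fix $c_0\in(0,c_*)$ such that $c_0r^2<\min\{(4e)^{-6},\delta/3\}$.

Suppose that $c\le c_0$, and let $u=u[f-\hat s_n]$. For $|z|<r$, formula (2.3) on circles of radius close to $r$ gives $u\le\ell+cr^2$. Combining this with Lemma 3.2 yields $u\le g+3cr^2$ on $D$. By the maximum principle, $u\le H+3cr^2<0$ on $[r-\eta,r+\eta]$. The same holds at $-r$. Together with the first claim, this proves (3.3) for $t=r+\eta$.

If instead $c>c_0$, then $\rho(c)\ge\rho(c_0)>r$ by Lemma 2.2(b). So any $t$ with $r<t<\min\{r+\eta,\rho(c_0)\}$ works in both cases. ∎

### 3.3 Limits of the Estimates

Recall that $\gamma$ is the unique maximiser of $c^{1/4}m(c)$. It depends only on where the singularities are, not on their type.

**Theorem 3.4.** *Under Assumption 2.3,*
$$\hat\lambda_n/n\to\gamma\qquad\text{and}\qquad\hat\sigma_n^{2/n}\to\Psi(\gamma).$$
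*Write $\rho=\rho(\gamma)$ and $q(x)=|w_\gamma(x)|/w_\gamma(\rho)$. Then*
$$\begin{aligned}\|f-\hat s_n\|_I^{1/n}&\to\|q\|_I<1&&\text{for }I\subset(-\rho,\rho),\\ \|\hat s_n\|_I^{1/n}&\to\|q\|_I&&\text{for }I\subset\mathbb R\setminus[-\rho,\rho],\\ \hat P_n(x)^{1/(2n)}&\to q\big(\min\{|x|,\gamma^{-1/2}\}\big)&&\text{for }x\in\mathbb R.\end{aligned}$$
*Moreover $r\le\rho\le\tau\le\kappa r$, and $\rho>r$ if and only if $f$ is regular at both $r$ and $-r$.*

*Proof.* Let $c\in[0,c_*]$ be a subsequential limit of $\hat c_n$. If $c=0$, then Lemma 2.5 gives $\|\hat s_n\|_{[3r/2,2r]}^{1/n}\to2$, whereas Lemma 3.2 bounds this limit by $2^{2/3}$. So $c>0$, and Lemma 3.1 gives
$$n^{-1/2}M_n(\hat\lambda_n)^{1/n}\to\sqrt c\,\Psi(c)=e^{-1}\big(c^{1/4}m(c)\big)^{-2}.$$
The same formula, with $\gamma$ in place of $c$, holds for $M_n(\gamma n)$. Since $M_n(\hat\lambda_n)\le M_n(\gamma n)$, Lemma 2.2(d) forces $c=\gamma$. The limit of $\hat\sigma_n^{2/n}$ now follows from Lemma 3.1.

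Lemma 2.5 applies at $c=\gamma$. This is automatic if $\gamma<c_*$. If $\gamma=c_*$, Lemma 2.2(d) supplies a non-real $\zeta\in\Sigma\cap\partial G_\tau$, which has $|\zeta|<\tau$. This gives both statements about $\hat s_n$.

By (2.2), $\hat P_n(x)/\hat\sigma_n^2$ is the probability that a Poisson variable with mean $\hat\lambda_nx^2$ exceeds $n$. Let $y=\gamma x^2$. If $y<1$, this probability is comparable to its first term, so its $n$th root tends to $ye^{1-y}=e\gamma\,w_\gamma(x)^2$. If $y\ge1$, the $n$th root tends to $1$, by monotonicity in the mean. Multiplying by $\Psi(\gamma)$ gives the limit for $\hat P_n$. The last sentence of the theorem follows from Lemma 2.2(a,b). ∎

On $(-\rho,\rho)$, the error and the posterior standard deviation thus have the same exponential rate.

### 3.4 A Phase Transition

**Theorem 3.5.** *Let Assumption 2.3 hold.*

(a) *No sequence $\lambda_n\ge0$ makes $s_{n,\lambda_n}$ converge uniformly to $f$ on an interval $[-t,t]\subset A$ with $t>\tau$.*

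(b) *Suppose that $\theta(\zeta)\ge\theta_0$ for some $\zeta\in\Sigma\cap\partial G_\tau$. Then $\hat\lambda_n/n\to\tau^{-2}$ and $\hat\sigma_n^{1/n}\to1$. Moreover, locally uniformly and geometrically,*
$$\hat s_n(x)\to\begin{cases}f(x),&|x|<\tau,\\0,&|x|>\tau.\end{cases}$$

(c) *Otherwise $\gamma<\tau^{-2}$. Then $\hat\sigma_n$ grows exponentially, and so does $\hat P_n(x)$ for every $|x|>\rho(\gamma)$.*

*Proof.* For (a), pass to a subsequence with $\lambda_n/n\to c\in[0,\infty]$. If $c<c_*$, choose $I\subset(\tau,\min\{t,c^{-1/2}\})$. Then $w_c>m(c)$ on $I$, so $\|s_{n,\lambda_n}\|_I\to\infty$ by Lemma 2.5. If $c\ge c_*$, then (3.2) and Lemma 3.1 give $s_{n,\lambda_n}\to0$ on $(\tau,t]$, where $f$ does not vanish identically.

Parts (b) and (c) follow from Theorem 3.4 and Lemma 2.2(d), because $w_\gamma$ increases on $[0,\gamma^{-1/2}]$ and decreases afterwards. ∎

In case (b), maximum likelihood attains the bound in (a).

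## 4 Poles and the Collapse of the Posterior

In case (b) the mean is wrong for $|x|>\tau$, and exponential rates are too coarse to tell whether the variance warns of this. For poles we can show that it does not.

**Theorem 4.1.** *Let Assumption 2.3 hold. Suppose that $\Sigma\cap\partial G_\tau$ consists of poles $\zeta_1,\ldots,\zeta_J$ of orders $k_1,\ldots,k_J$, with $\theta(\zeta_j)>\theta_0$ for every $j$. Then*
$$\hat\lambda_n=\frac{n+B\log n}{\tau^2}+O(1),\qquad B=\max_j\frac{2(k_j-1)}{1-\operatorname{Re}\zeta_j^2/\tau^2},$$
*and*
$$\sup_{x\in\mathbb R}\hat P_n(x)=\hat\sigma_n^2\asymp n^{-1/2}.$$
*In particular, the posterior at any $|x|>\tau$ converges to a point mass at zero. For every $I\subset(-\tau,\tau)\setminus\{0\}$,*
$$\max_{x\in I}\frac{|f(x)-\hat s_n(x)|}{\hat P_n(x)^{1/2}}\asymp\sqrt n .$$

*Proof.* We write $\lambda=cn$. The estimates in Steps 1 and 2 hold for large $n$, uniformly for $c$ in a small neighbourhood of $c_*$.

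*Step 1: separating the poles.* Let $\varrho_1(\varphi)$ be the polar radius of $\partial G_1$. For $\delta>0$, let $\Gamma_\delta$ be the contour with polar radius $\min\{1,(1+\delta)\varrho_1(\varphi)\}$. Near $\pm1$ it follows the unit circle, where $|\sqrt e\,w_1|=e^{\sin^2\varphi}$. Elsewhere on it, $|\sqrt e\,w_1|>1$. For $\Gamma=\Gamma_\delta$, the right side of (3.1) is therefore at most $C_\delta\,p^{-1/4}\|g\|_{\alpha\Gamma}$.

Choose $\delta$ so that $f$ is meromorphic near $\overline{G_{(1+2\delta)\tau}}$, with no poles there except the $\zeta_j$. The $\zeta_j$ are not real, so $|\zeta_j|<\tau$ and $\tau\Gamma_\delta$ encloses them. Choose $\eta>0$ so small that
$$\vartheta:=\frac{\max_j|\zeta_j|}{(1-\eta)\tau}<1$$
and that, for $|\alpha/\tau-1|\le\eta$, the contours $\alpha\Gamma_\delta$ lie in $G_{(1+2\delta)\tau}$ and enclose the poles at a uniformly positive distance. For $\alpha\le(1-\eta)\tau$ we use instead $\alpha\Gamma_{\delta'}$, where $(1-\eta)(1+\delta')<1$. These contours stay in a compact subset of $G_\tau$.

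Let $\mathcal P=\{p\le n:\sqrt{p/\lambda}>(1-\eta)\tau\}$ and
$$y_{p,j}=\sqrt{p!/\lambda^p}\ \operatorname*{Res}_{z=\zeta_j}\frac{e^{\lambda z^2/2}f(z)}{z^{p+1}},\qquad y_p=\sum_jy_{p,j}.$$
The residue theorem and (3.1) give, for $1\le p\le n$,
$$\sqrt{p!/\lambda^p}\,b_p(\lambda)=-y_p\mathbf 1_{p\in\mathcal P}+O(p^{-1/4}).$$
Hence
$$S_n(\lambda)^{1/2}=\Big(\sum_{p\in\mathcal P}|y_p|^2\Big)^{1/2}+O(n^{1/4}).$$

*Step 2: the size of the residues.* For $p\in\mathcal P$, the residue at $\zeta_j$ equals
$$A_j\,(\lambda\zeta_j-p/\zeta_j)^{k_j-1}\,e^{\lambda\zeta_j^2/2}\,\zeta_j^{-p-1}\,\big(1+O(1/n)\big)$$
for a constant $A_j\ne0$. Here $|\lambda\zeta_j-p/\zeta_j|\asymp n$, because $\vartheta<1$. Consequently
$$|y_{n,j}|^2\asymp Y_j(c):=n^{2k_j-3/2}\big(ec\,|w_c(\zeta_j)|^2\big)^{-n},\qquad|y_{p,j}|\le C\vartheta^{n-p}|y_{n,j}|.$$
For $0\le l<J$ we also have
$$y_{n-l,j}=(\sqrt c\,\zeta_j)^l\,y_{n,j}\,\big(1+O(1/n)\big).$$
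The Vandermonde matrix $((\sqrt c\,\zeta_j)^l)_{l,j}$ has a uniformly bounded inverse, so $\sum_{l<J}|y_{n-l}|^2\ge C^{-1}\sum_j|y_{n,j}|^2$. With $Y=\sum_jY_j$, we obtain $\sum_{p\in\mathcal P}|y_p|^2\asymp Y(c)$, and so
$$S_n(cn)+\sqrt n\asymp Y(c)+\sqrt n.\tag{4.1}$$

The angle condition means that $c_*\operatorname{Re}\zeta_j^2<1/2$. There is therefore $\nu>1/2$ such that, near $c_*$,
$$\frac{d\log Y_j}{d\log c}=-n\,(1-c\operatorname{Re}\zeta_j^2)\le-\nu n.\tag{4.2}$$

*Step 3: the estimates.* By Theorem 3.5, $\hat c_n\to c_*$. Write $\hat S=S_n(\hat\lambda_n)$ and fix $T>0$. Minimality of $M_n(\hat\lambda_n)$, followed by (4.1) and (4.2), gives for large $n$
$$\hat S\le e^{T/2}S_n(e^{T/n}\hat\lambda_n)\le Ce^{(1/2-\nu)T}(\hat S+\sqrt n)+Ce^{T/2}\sqrt n,$$
with $C$ independent of $T$. Taking $T$ large shows that $\hat S=O(\sqrt n)$.

For the reverse bound, note that $S_n(\lambda)$ is the squared norm of $s_{n,\lambda}$ in the RKHS of (1.1) with $\sigma=1$. In terms of the unitary Fourier transform $\mathcal F$, this is (Wendland, 2005, Thm. 10.12)
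$$\sqrt{\frac\lambda{2\pi}}\int_{\mathbb R}|\mathcal Fs_{n,\lambda}(\omega)|^2e^{\omega^2/(2\lambda)}\,d\omega\ \ge\ \sqrt{\frac\lambda{2\pi}}\int_{\mathbb R}s_{n,\lambda}(x)^2\,dx .$$
Since $\hat s_n\to f$ uniformly near $0$, we conclude that $\hat S\asymp\sqrt n$ and $\hat\sigma_n^2\asymp n^{-1/2}$.

Let $\lambda_n'=c_*(n+B\log n)$. Since $ec_*|w_{c_*}(\zeta_j)|^2=1$, the equality in (4.2) gives $Y(\lambda_n'/n)\asymp\sqrt n$. By (4.1) we have $Y(\hat c_n)=O(\sqrt n)$, so (4.2) implies $\hat\lambda_n\ge\lambda_n'-O(1)$. In the other direction,
$$(\hat\lambda_n/\lambda_n')^{n/2}\le S_n(\lambda_n')/\hat S=O(1),$$
so $\hat\lambda_n\le\lambda_n'+O(1)$. It also follows that $Y(\hat c_n)\asymp\sqrt n$.

*Step 4: the standardised error.* Put $\lambda=\hat\lambda_n$ and $\pi_n(x)=e^{-\lambda x^2}(\lambda x^2)^n/n!$. On $I$ we have $\hat P_n\asymp\hat\sigma_n^2\pi_n$. Move the contour in (2.3) to $\sqrt{n/\lambda}\,\Gamma_\delta$, and apply (3.1) with $g(z)=f(z)/(z-x)$. Uniformly for $x\in I$, this gives
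$$\frac{|f(x)-\hat s_n(x)|}{|x|\,\pi_n(x)^{1/2}}=\bigg|\sum_j\frac{y_{n,j}}{\zeta_j-x}\bigg|+O(n^{-1/4}).$$
The functions $1/(\zeta_j-x)$ are linearly independent on $I$. The maximum of the right side is therefore comparable to $Y(\hat c_n)^{1/2}\asymp n^{1/4}$. Dividing by $\hat\sigma_n\asymp n^{-1/4}$ completes the proof. ∎

## 5 Two Examples

**Imaginary singularities.** The boundary of $G_t$ meets the imaginary axis at $\pm it/\kappa$. So if $\Sigma$ lies on that axis, then $\tau=\kappa r$ and the bound in Theorem 3.4 is attained. For Runge's function, Theorem 4.1 gives
$$\hat\lambda_n=(0.27846\ldots)\,n+O(1),\qquad\hat\sigma_n^2\asymp n^{-1/2},$$
and the mean converges to $f$ on $(-\kappa,\kappa)$. By Theorem 3.5, the same interval and the same limit of $\hat\lambda_n/n$ hold for $\arctan x$, $\log(1+x^2)$ and $\sqrt{1+x^2}$. For $\tanh x$, the half-length of the interval increases from $1.571$ to $2.977$.

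**A rotating pair of poles.** Let $f(x)=1/(1-2x\cos\theta+x^2)$ with $0\le\theta\le\pi/2$. The poles are $e^{\pm i\theta}$, and $m(c)=e^{-(c\cos2\theta)/2}$ for $c\le c_*$. If $\theta\ge\theta_0$, the mean converges to $f$ on $(-\tau,\tau)$, where $\tau>1$ solves $\tau^2=\exp(1-\tau^{-2}\cos2\theta)$. If $\theta<\theta_0$, then
$$\frac{\hat\lambda_n}n\to\frac1{2\cos2\theta},\qquad\hat\sigma_n^{2/n}\to\frac{2\cos2\theta}{\sqrt e}>1 .$$
The fitted variance far from the origin thus tends to zero when $\theta=18^\circ$ and grows exponentially when $\theta=17^\circ$.

## 6 Conclusion

With derivative data, the fitted Gaussian kernel replaces the Taylor disc by a lens, which can pass between complex singularities and extend further along the real line. When the limiting singularity is far enough from the real axis, the likelihood selects the longest lens available. For poles above the critical angle, the posterior beyond the tips of that lens collapses to zero, with a variance that gives no warning.

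Two questions remain open: the exact interval in Theorem 3.3 when Assumption 2.3 fails, and whether the same transition occurs for function values at distinct points.
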